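# A SHORT PROOF OF THE STRONG APPROXIMATION THEOREM FOR THE BAYESIAN BOOTSTRAP

Claude

*Autonomous unpublished manuscript*

Lo's approximation of the Bayesian bootstrap, Efron's bootstrap and the posterior Dirichlet process by a Kiefer process is derived from elementary properties of Brownian motion, without the Komlós–Major–Tusnády theorem. The almost sure rate $n^{-1/4}(\log\log n)^{1/4}(\log n)^{1/2}$ is retained, for i.i.d. real observations with any distribution and for any finite shape measure. A sign in the original statement is corrected.

*AMS subject classification.* Primary 60F17; secondary 62G09.
*Key words and phrases.* Bayesian bootstrap, Kiefer process, Skorokhod embedding.

## 1. Introduction.

Let $X_1,X_2,\ldots$ be i.i.d. real random variables with any distribution function $F_0$. Consider the Bayesian bootstrap of Rubin (1981), the bootstrap of Efron (1979) and the posterior Dirichlet process of Ferguson (1973). Theorem 2.1 of Lo (1987) states that, given almost any sample sequence, each of these, once centered and scaled, follows a Kiefer process with a uniform error of order

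$$l(n)=n^{-1/4}(\log\log n)^{1/4}(\log n)^{1/2}.$$

All three are driven by i.i.d. uniform variables $U_1,U_2,\ldots$. The difficulty is to couple these variables with one Kiefer process, for all $n$ at once. Lo takes the coupling from Komlós, Major and Tusnády (1975), hereafter KMT. We obtain it from the following algorithm. Throughout, $I$ denotes a dyadic interval $(a2^{-j},(a+1)2^{-j}]\subset(0,1]$, $j\ge0$ is its *level*, and $|I|=2^{-j}$.

(1.1) *Step* 1: Give each $I$ its own standard Brownian motion $W_I$, all independent, and a clock set to zero.

(1.2) *Step* 2: Release particles $i=1,2,\ldots$ one after another from $(0,1]$. When a particle is at $I$, advance the clock of $I$ until $W_I$ has changed by $+1$ or $-1$. The particle then moves to the right half of $I$ in the first case and to the left half in the second. Clocks are never reset. Let $U_i$ be the point to which the intervals visited by particle $i$ shrink.

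(1.3) *Step* 3: With the tent functions $\Lambda_I(s)=\operatorname{dist}(s,\mathbb R\setminus I)/|I|$, put

$$K(s,t)=\sum_I\Lambda_I(s)\,W_I(t|I|),\qquad 0\le s\le1,\ t\ge0.$$

We shall see that the $U_i$ are i.i.d. uniform and that $K$ is a Kiefer process. Let $G_n$ be the empirical distribution function of $U_1,\ldots,U_n$, let $R_n(s)=n\{s-G_n(s)\}$, and let $\sigma_I(n)$ be the reading of the clock of $I$ after $n$ particles. The proof rests on the exact identity

$$R_n(s)=\sum_I\Lambda_I(s)\,W_I(\sigma_I(n))\qquad\text{for dyadic rational } s.\tag{1.4}$$

Thus $R_n(s)$ and $K(s,n)$ are the same series, read at the times $\sigma_I(n)$ and $n|I|$, respectively. These times are close, because $\sigma_I(n)$ is a sum of $n$ i.i.d. variables with mean $|I|$. The resulting errors decrease geometrically with the level.

EXAMPLE 1.1. Let $A=(0,1]$ and $B=(0,\frac12]$. For each interval $I$, the value $W_I(\sigma_I(n))$ is the number of particles sent right from $I$ minus the number sent left. Hence

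$$R_n(\tfrac14)=\tfrac14W_A(\sigma_A(n))+\tfrac12W_B(\sigma_B(n)),\qquad K(\tfrac14,n)=\tfrac14W_A(n)+\tfrac12W_B(n/2).$$

The earlier proofs known to us pass through the KMT approximation by a Kiefer process, a deep result whose details are worked out in Castelle and Laurent-Bonvalot (1998). Lo combines it with a modulus of continuity theorem from Csörgő and Révész (1981) and with the Chung–Smirnov law of the iterated logarithm. Ray and van der Vaart (2021) give nonasymptotic versions of Lo's result. Their Kiefer version also uses KMT, and it yields the almost sure rate $n^{-1/4}(\log n)^{5/4}$. Krishnapur (2020) simplifies the KMT theorem for the empirical process, but for a fixed sample size.

The earlier Skorokhod embeddings of the empirical process do not suffice either. Brillinger (1969) reaches the rate $l(n)$, but his empirical processes have the right law only for each $n$ separately. Kiefer (1972) has the right joint law, with the slower rate $n^{-1/6}(\log n)^{2/3}$.

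The present argument quotes none of these results and makes no comparison of binomial with normal tails. Its tools are the Haar basis, the strong Markov property, Doob's maximal inequality and the Borel–Cantelli lemma. The coupling is less accurate than that of KMT, but it gives the full rate in Lo's theorem. Section 2 states the theorem, and Section 3 proves it.

REMARK 1.1. The ingredients have familiar sources. Embedding a random walk by exit times is due to Skorokhod (1965), and the rate $l(n)$ for a single walk to Strassen (1967). The series (1.3) is the Lévy–Ciesielski expansion [Ciesielski (1961)] with Brownian coefficients. Splitting counts dyadically and adding the errors along a branch is the scheme of KMT. Particles routed down a tree by independent instructions at the vertices appear, for example, in Evans, Grübel and Wakolbinger (2012). The inversion in (3.10) is the usual one of Bahadur–Kiefer theory, and (3.9) and (3.11) are taken from Lo (1987). What we have not seen elsewhere is the use of one Skorokhod embedding at every dyadic interval, leading to (1.4).

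## 2. The bootstraps and their approximation.

We use the definitions of Lo (1987). Write $\mathbf X=(X_1,X_2,\ldots)$. Let $F_n$ be the empirical distribution function of $X_1,\ldots,X_n$, and let $X_{1:n}\le\cdots\le X_{n:n}$ be their order statistics. Let $\{U_i\}$ be i.i.d. $U(0,1)$. Denote the ordered values of $U_1,\ldots,U_{n-1}$ by $U_{k:n-1}$, with $U_{0:n-1}=0$ and $U_{n:n-1}=1$. The Bayesian bootstrap distribution function is

$$D_n(x)=\sum_{k=1}^n(U_{k:n-1}-U_{k-1:n-1})\,1\{X_{k:n}\le x\}.\tag{2.1}$$

The bootstrap distribution function $F^*$ is the empirical distribution function of $F_n^{-1}(U_1),\ldots,F_n^{-1}(U_n)$, where $F_n^{-1}(s)=\inf\{x:s\le F_n(x)\}$.

Next, let $\mu$ be a gamma process with finite shape measure $\alpha$, so that $\mu$ is nonnegative and nondecreasing and $\mu(\infty)<\infty$ a.s. Let $S_n=Y_1+\cdots+Y_n$, where the $Y_i$ are i.i.d. standard exponential. The posterior Dirichlet process is represented by

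$$D_{\alpha n}(x)=\frac{\mu(x)+S_nD_n(x)}{\mu(\infty)+S_n}.\tag{2.2}$$

Here $\mathbf X$, $\{U_i\}$, $\{Y_i\}$ and $\mu$ are independent. As in Lo's paper, the probability space is assumed rich enough; one further independent uniform variable suffices. Put

$$d_n=n^{1/2}(D_n-F_n),\qquad d^*=n^{1/2}(F^*-F_n),\qquad d_{\alpha n}=n^{1/2}(D_{\alpha n}-F_n).$$

A Kiefer process is a centered Gaussian process on $[0,1]\times[0,\infty)$ with covariance $(s\wedge s'-ss')(t\wedge t')$. Constants in almost sure $O(\cdot)$ statements may be random.

**THEOREM 2.1.** *Let $F_0$ be arbitrary and $\alpha$ finite. There are a continuous Kiefer process $K$, independent of $\mathbf X$, and an $F_0$-null set $N$ of sample sequences such that, for $\mathbf X\notin N$, almost surely under $P(\cdot\mid\mathbf X)$,*

$$\sup_x|d_n(x)-n^{-1/2}K(F_0(x),n)|=O(l(n)),\tag{2.3}$$

$$\sup_x|d^*(x)+n^{-1/2}K(F_0(x),n)|=O(l(n)),\tag{2.4}$$

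$$\sup_x|d_{\alpha n}(x)-n^{-1/2}K(F_0(x),n)|=O(l(n)).\tag{2.5}$$

*Moreover, there is a second i.i.d. $U(0,1)$ sequence $\{U_i'\}$, with $(K,\{U_i\},\{U_i'\})$ independent of $\mathbf X$, whose bootstrap process $d^{*\prime}$ satisfies, in the same sense,*

$$\sup_x|d^{*\prime}(x)-n^{-1/2}K(F_0(x),n)|=O(l(n)).\tag{2.6}$$

REMARK 2.1. Lo prints (2.4) with a minus sign, while building $d_n$ and $d^*$ from the same $U_i$. That version fails for every nondegenerate $F_0$, whichever Kiefer process is used. It would give $d_n-d^*\to0$, whereas (2.3) and (2.4) give $d_n+d^*\to0$. Hence $d^*(x)\to0$, contradicting the central limit theorem for binomial variables when $0<F_0(x)<1$. The sign is lost in Lo's display (6.10).

Theorem 2.1 contains both natural corrections. With the original variables, the bootstrap follows the Kiefer process $-K$. With the bootstrap sample drawn from $\{U_i'\}$, which does not change its law, Lo's three relations hold as printed with a single $K$.

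REMARK 2.2. The proof takes for $N$ the set of sample sequences that violate

$$\sup_x|F_n(x)-F_0(x)|=O\big((n^{-1}\log\log n)^{1/2}\big).\tag{2.7}$$

It therefore also gives the refinement in Lo's Remark 2.1.

## 3. Proofs.

Until the proof of Theorem 2.1, the $U_i$ are the variables produced by (1.2). We take $n\ge16$ and write

$$L=\log\log n\ge1,\qquad r(n)=n^{1/2}l(n)=(nL)^{1/4}(\log n)^{1/2},\qquad a_j=\{n2^{-j}(j+L)\}^{1/2}.$$

The letter $C$ denotes absolute constants, not always the same.

Let $\tau$ be the exit time of a standard Brownian motion $W$ from $(-1,1)$. Then $E\tau=1$, and $P\{\tau>k\}\le P\{|W(1)|<2\}^k$ for integers $k$. So $\tau$ has an exponential moment, and there are constants $c\ge1$ and $\lambda_0>0$ such that

$$Ee^{\lambda\tau}-1-\lambda\le c\lambda^2,\qquad|\lambda|\le\lambda_0.\tag{3.1}$$

Let $h_I$ be the Haar function equal to $1$ on the right half of $I$, to $-1$ on the left half and to $0$ elsewhere. The function $u\mapsto s-1\{u\le s\}$ has integral zero on $(0,1]$, and its inner product with $h_I$ is $|I|\Lambda_I(s)$. Its Haar expansion in $L^2(0,1]$ and Parseval's identity therefore read

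$$s-1\{u\le s\}=\sum_I\Lambda_I(s)h_I(u),\qquad\sum_I|I|\Lambda_I(s)\Lambda_I(s')=s\wedge s'-ss'.\tag{3.2}$$

Note that $0\le\Lambda_I\le\frac12$, and that at any $s$ at most one tent of each level is nonzero.

**LEMMA 3.1.** *The $U_i$ are i.i.d. $U(0,1)$. For each $I$, the sequence $\sigma_I(n)$ is a random walk whose step is distributed as $\xi\tau$, where $\xi$ is a Bernoulli$(|I|)$ variable independent of $\tau$. Identity* (1.4) *holds almost surely.*

PROOF. Cut each $W_I$ into successive pieces, each ending when the path has changed by $\pm1$. By the strong Markov property and symmetry, the signs and durations of all these pieces are mutually independent. The signs are fair, and the durations are distributed as $\tau$.

Let $\varepsilon_{ij}$ and $\tau_{ij}$ be the sign and duration of the piece used by particle $i$ at level $j$. Prescribe values $e_{ij}=\pm1$ and Borel sets $A_{ij}$ for $i\le n$, $j<J$. The $e_{ij}$ determine the routes of these particles, and hence a nonrandom list of $nJ$ distinct pieces that they use. The event in the next display says exactly that the listed pieces have the prescribed signs and durations. Thus

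$$P\{\varepsilon_{ij}=e_{ij},\ \tau_{ij}\in A_{ij}\ \text{for all } i\le n,\ j<J\}=\prod_{i,j}\tfrac12P\{\tau\in A_{ij}\}.$$

The binary digits of $U_i$ are $(1+\varepsilon_{ij})/2$, $j\ge0$. So the $U_i$ are i.i.d. uniform and independent of the i.i.d. array $\{\tau_{ij}\}$. Almost surely no $U_i$ is a dyadic rational, and then particle $i$ visits $I$ if and only if $U_i\in I$. Consequently, for $I$ of level $j$,

$$\sigma_I(n)=\sum_{i\le n}1\{U_i\in I\}\tau_{ij},\qquad W_I(\sigma_I(n))=\sum_{i\le n}h_I(U_i).$$

The first formula gives the assertion about $\sigma_I$. If $s$ is a multiple of $2^{-J}$, the tents of level $J$ or more vanish at $s$. The first identity in (3.2) then holds for every $u\in(0,1]$, since both sides are constant on the intervals of level $J$. Summing it over $u=U_1,\ldots,U_n$ gives (1.4). □

**LEMMA 3.2.** *Almost surely, for all large $n$ and simultaneously for all levels $j$ and all $I$ of level $j$,*

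$$\sup_{t\le n}|W_I(t|I|)|\le Ca_j,\tag{3.3}$$

*and, provided $2^j\le n^{3/4}$,*

$$\big|\sigma_I(n)-n|I|\big|\le Ca_j,\tag{3.4}$$

$$\big|W_I(\sigma_I(n))-W_I(n|I|)\big|\le C(a_j\log n)^{1/2}.\tag{3.5}$$

PROOF. Let $Z(t)$ be either $W_I(t|I|)$, for real $t\ge0$, or $\sigma_I(t)-t|I|$, for integer $t\ge0$. In both cases $Z$ is a martingale and

$$Ee^{\lambda Z(t)}\le\exp(c\lambda^2t|I|).$$

In the first case this holds for all $\lambda$. In the second it holds for $|\lambda|\le\lambda_0$, by Lemma 3.1, (3.1) and

$$Ee^{\lambda(\xi\tau-|I|)}=e^{-\lambda|I|}\{1+|I|(Ee^{\lambda\tau}-1)\}\le\exp\{|I|(Ee^{\lambda\tau}-1-\lambda)\}.$$

For $k\ge2$, put $v=2^{k-j}$, $y=2(j+\log k)$ and $\lambda=(y/v)^{1/2}$. In the second case we consider only $j\le3k/4$, so that $\lambda\le\lambda_0$ once $k$ is large. Doob's inequality for $e^{\pm\lambda Z}$ gives

$$P\Big\{\sup_{t\le2^k}|Z(t)|>(c+1)(vy)^{1/2}\Big\}\le2e^{-y}=2e^{-2j}k^{-2}.$$

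There are $2^j$ intervals of level $j$, so these bounds are summable over all $I$ and $k$. If $2^{k-1}<n\le2^k$ and $n$ is large, then $vy\le8a_j^2$. The Borel–Cantelli lemma now yields (3.3) and (3.4).

Let $b=Ca_j$ be the nonrandom bound in (3.4), and let $t=n|I|$. Apply the inequality $P\{\sup_{u\le b}W(u)>z\}\le e^{-z^2/(2b)}$ with both signs, forward and backward from time $t$. This gives

$$P\Big\{\sup_{u\ge0,\ |u-t|\le b}|W_I(u)-W_I(t)|>(6b\log n)^{1/2}\Big\}\le4n^{-3}.$$

At most $2n$ intervals have $2^j\le n^{3/4}$. The Borel–Cantelli lemma and (3.4) therefore give (3.5). □

**LEMMA 3.3.** *The series* (1.3) *defines a continuous Kiefer process. Almost surely, for all large $n$ and all integers $m\ge0$,*

$$|K(s,n)-K(s',n)|\le Ca_m\qquad\text{whenever }|s-s'|\le2^{-m}.\tag{3.6}$$

PROOF. By (3.3), the level-$j$ part of (1.3) is bounded by $Ca_j$ for $t\le n$. The series thus converges uniformly on compact sets. Its sum is centered Gaussian, and it has the Kiefer covariance by (3.2).

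At $t=n$, the level-$j$ part is also Lipschitz in $s$, with constant $C2^ja_j$. Since $j+L\le(m+L)(1+|j-m|)$, the left side of (3.6) is at most

$$C\sum_{j\ge0}\min(1,2^{j-m})\,a_j\le Ca_m\sum_{j\ge0}2^{-|j-m|/2}(1+|j-m|)^{1/2}.$$

The last sum is bounded uniformly in $m$. □

**LEMMA 3.4.** *Almost surely,*

$$\sup_s|R_n(s)-K(s,n)|=O(r(n))\qquad\text{and}\qquad\sup_s|R_n(s)|=O\big((nL)^{1/2}\big).\tag{3.7}$$

PROOF. Let $J$ be the least integer with $2^J\ge n^{3/4}$. If $s$ is a multiple of $2^{-J}$, only the levels $j<J$ contribute to (1.3) and (1.4). By (3.5) and $j+L\le(j+1)L$,

$$|R_n(s)-K(s,n)|\le C\sum_{j<J}(a_j\log n)^{1/2}\le Cr(n)\sum_{j\ge0}\{(j+1)2^{-j}\}^{1/4},$$

and the last series converges.

Any other $s$ lies between consecutive multiples $s'<s''$ of $2^{-J}$. Since $G_n$ is nondecreasing,

$$R_n(s'')-n^{1/4}\le R_n(s)\le R_n(s')+n^{1/4}.$$

By (3.6), $K(\cdot,n)$ varies on $[s',s'']$ by at most $Ca_J=O(n^{1/8}(\log n)^{1/2})$. This proves the first bound. The second follows from the first and from (3.6) with $m=0$ and $s'=0$, because $K(0,n)=0$. □

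PROOF OF THEOREM 2.1. Given the sequence $\{U_i\}$ of Section 2, use the extra uniform variable to draw $\{W_I\}$ from its regular conditional distribution given that (1.2) has output $\{U_i\}$. By Lemma 3.1, the pair $(\{U_i\},\{W_I\})$ then has the joint law studied above, and it is independent of $(\mathbf X,\{Y_i\},\mu)$. Define $K$ by (1.3).

Let $N$ be the set on which (2.7) fails. The sequence $\{F_0^{-1}(U_i)\}$ has the law of $\mathbf X$, and its empirical distribution functions are $G_n\circ F_0$. So $N$ is null, by the second bound in (3.7).

Fix $\mathbf X\notin N$. By independence, conditioning on $\mathbf X$ does not change the law of the remaining variables. We may therefore work at a point where (3.6) and (3.7) hold, the $U_i$ are distinct points of $(0,1)$, $\mu(\infty)<\infty$ and $S_n/n\to1$.

Suppose that $H_n$ are distribution functions with $\sup_x|H_n(x)-F_0(x)|\le M(L/n)^{1/2}$ for some $M\ge1$. For large $n$, let $m$ be the largest integer with $2^{-m}\ge M(L/n)^{1/2}$. Then $m=O(\log n)$ and $a_m=O(r(n))$. Hence (3.6) and (3.7) give

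$$\sup_x|R_n(H_n(x))-K(F_0(x),n)|=O(r(n)).\tag{3.8}$$

We apply this twice.

First, $F_n^{-1}(U_i)\le x$ if and only if $U_i\le F_n(x)$. So $F^*=G_n\circ F_n$, that is,

$$n^{1/2}d^*(x)=-R_n(F_n(x)).\tag{3.9}$$

Taking $H_n=F_n$ in (3.8) proves (2.4).

Second, put $k=nF_n(x)$. Then $D_n(x)=U_{k:n-1}$, and the number of $U_1,\ldots,U_n$ not exceeding this point is $k$ or $k+1$. Therefore

$$|n^{1/2}d_n(x)-R_n(D_n(x))|\le1.\tag{3.10}$$

With the second bound in (3.7), this gives $\sup_x|D_n(x)-F_n(x)|=O((L/n)^{1/2})$. In view of (2.7), we may take $H_n=D_n$ in (3.8), and (3.10) then proves (2.3).

Relation (2.5) follows from (2.3), since (2.2) implies

$$\sup_x|d_{\alpha n}(x)-d_n(x)|\le n^{1/2}\mu(\infty)/S_n=O(n^{-1/2}).\tag{3.11}$$

Finally, let $\{U_i'\}$ be the output of (1.2) for the Brownian motions $\{-W_I\}$. Their Kiefer process (1.3) is $-K$. So (2.4), applied to this family, is (2.6). □
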